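# SecRot-LoRA: A Sharp Upload–Privacy Law for One-Round Aggregation of Gaussian LoRA Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated LoRA can avoid the error of factor-wise averaging by letting the server read each adapter, or by securely summing much longer messages. We show that this conflict is inherent in one-round, information-theoretic protocols, and we determine its price. Call a client's *exposure* the fraction of the variance of its update that the server can explain. Suppose $N$ clients hold independent Gaussian rank-$r$ factors for a $d\times d$ layer. We prove that recovering their average update to relative error $\delta$, with every exposure at most $1/g$, costs

$$(2+o(1))\,g\,dr\log_2(1/\delta)$$

bits per client, when $g$ divides $N$, $gr=o(d)$, $\delta\to0$ and $\log N=o(\log(1/\delta))$. This is $g$ times the cost of sending an adapter in the clear. The lower bound allows arbitrary nonlinear encoders and arbitrary correlated keys. It is attained by **SecRot-LoRA**, which secretly rotates the factors of $g$ clients into orthogonal latent subspaces and sums them. The proof turns any protocol into a reversible Markov chain on the server's views. The same chain gives a non-asymptotic bound for approximate aggregation, and a rate–distortion bound for independent updates with any finite-variance distribution.

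## 1. Introduction

Low-Rank Adaptation (LoRA; Hu et al., 2022) suits federated fine-tuning because a client can describe its update with $2dr$ numbers instead of $d^2$. Individual updates, however, can reveal training text (Petrov et al., 2024). Secure aggregation (Bonawitz et al., 2017) limits this risk by showing the server only a sum of messages. Combining it with compression is a long-standing concern in federated learning (Kairouz et al., 2021). LoRA is a difficult case because its compression is nonlinear.

**Challenge of Exact Aggregation.** Client $i$ holds $B_i\in\mathbb R^{d\times r}$ and $A_i\in\mathbb R^{r\times d}$, and the server wants

$$\Delta W_{\rm ideal}=\frac1N\sum_{i=1}^N B_iA_i .$$

Securely summing the factors is cheap, but it yields

$$\Delta W_{\rm naive}=\Big(\frac1N\sum_i B_i\Big)\Big(\frac1N\sum_i A_i\Big),$$

which contains the unwanted products $B_iA_j$. Zhang et al. (2026) describe this as a tension between communication and correctness. Their method, FedRot-LoRA, uses the invariance $(B_iR_i)(R_i^\top A_i)=B_iA_i$ to reduce the error at no extra communication. It is natural to ask whether some better client-side transformation removes the error at the same cost.

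**The Exposure Problem.** One trivial protocol does so: each client sends its factors in the clear, and the server multiplies them. The real question is how much privacy an accurate protocol can keep for a given upload. We measure the loss of privacy by the *exposure* $\rho_i\in[0,1]$, the fraction of the variance of $B_iA_i$ explained by the server's best estimate. Asking for $\rho_i\le1/2$ is a very weak requirement, since the server may still learn a great deal beyond the sum. Converse arguments that start from perfect security do not apply to it.

**Our Approach.** For the upper bound, we use rotational invariance to separate clients instead of aligning them. A group of $g$ clients rotates its factors into mutually orthogonal subspaces of a latent space of dimension $gr$, so all cross terms vanish. If the rotation is secret, exposure is at most $1/g$.

For the lower bound, we repeatedly sample an explanation of the server's view and replace one client's update by a fresh one. Only that client's message ever changes. When exposure is $\rho$, the message nevertheless comes to describe about $1/\rho$ of the fresh updates, so it must be correspondingly long.

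Our contributions are the following.

- **A sharp law.** For Gaussian factors, in the asymptotic regime of the abstract, the optimal one-round upload at exposure $1/g$ is $g$ times the plain upload (Theorem 4.6 and Corollary 4.7). In the same regime, any accurate protocol with the plain upload lets the server reconstruct each update with vanishing relative error.
- **Bounds outside that regime.** For Gaussian factors with $r\le d/6$, every one-round protocol with exposure $\rho$ and client-wise error $\epsilon\le1/2$ (defined in Section 3) uploads $\Omega(d\min\{r/\rho,d\}\log(1/\epsilon))$ bits (Theorem 4.5). The bounds add over independent layers (Corollary 4.8).
- **A distribution-free principle.** For independent finite-variance updates and client-wise error bounded away from one, a client with exposure $\rho$ must send enough bits to coarsely describe a sum of $\Omega(1/\rho)$ independent updates (Theorem 4.4).

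## 2. Related Work

### 2.1 Secure Aggregation

Our model is the private simultaneous messages model of Feige, Kilian and Naor (1994), with relaxed privacy and accuracy. **Capacity results** determine the cost of perfectly secure summation of unstructured inputs (Zhao and Sun, 2021). **General lower bounds** for secure computation include those of Data et al. (2016) and Ball and Randolph (2022).

The closest result is due to Chen, Özgür, Cormode and Bharadwaj (2022). They show that each client must send at least the entropy of the sum, or its rate–distortion function under approximate recovery. They assume that the view reveals nothing beyond the sum and that too few messages reveal nothing at all. The idea that secrecy makes each client pay for the whole aggregate is theirs, and it corresponds to our endpoint $g=N$. We replace both secrecy assumptions by a bound on mean-square reconstruction and obtain the trade-off at intermediate privacy levels.

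### 2.2 Federated LoRA

**(1) Factor-Space Aggregation.** FedIT (Zhang et al., 2024) averages the factors, and FedRot-LoRA (Zhang et al., 2026) aligns them first. Both need only sums, and both leave an aggregation error. FFA-LoRA (Sun et al., 2024) avoids the error by freezing a factor.

**(2) Product-Space Aggregation.** FlexLoRA (Bai et al., 2024), FLoRA (Wang et al., 2024) and FedEx-LoRA (Singhal et al., 2024) compute the ideal aggregate from the individual adapters.

**(3) Linear Measurements.** SeFoRA (Xia et al., 2026) and DUAL-EF (Wang et al., 2026) sum linear measurements of the products. Wang et al. (2026) bound what a fixed-width linear measurement can observe, and note that their bound does not rule out nonlinear schemes. In a related setting, Cohen et al. (2026) limit the differential privacy that low-rank additive masks can provide.

Our lower bounds place no restriction on the encoders, keys or decoder. Several ingredients are classical. The protocol combines anonymous slots (Chaum, 1988), randomization of a matrix product (Kilian, 1988), orthogonal masking (Chai et al., 2022) and modular dithering (Erez and Zamir, 2004). The chain is analyzed with forward and backward martingales, as in Lyons and Zheng (1988) and Naor et al. (2006). Lemma A.4 is a quantitative counterpart of a rank inequality in Marsaglia and Styan (1974). Our main contribution is the converse.

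## 3. Methods

We study one aggregation step for one layer. Client $i$ holds an input $\xi_i$ that determines a centered update $X_i$. For LoRA, $\xi_i=(B_i,A_i)$ and $X_i=B_iA_i$. The server wants $S=\sum_iX_i=N\Delta W_{\rm ideal}$. We write $\|Y\|_{L^2}=(\mathbb E\|Y\|_F^2)^{1/2}$ and $\log=\log_2$.

A *one-round protocol* uses keys $K_0,\dots,K_N$ that have any joint law and are independent of the inputs. Client $i$ sends a message $M_i=\mathrm{Enc}_i(\xi_i,K_i)$ from a countable set. The server sees the *view* $V=(K_0,M_1,\dots,M_N)$ and outputs a square-integrable estimate $\hat S(V)$.

Keys are free. They include private randomness, public references, and all setup or unmasking messages that do not depend on the inputs. All variables take values in standard Borel spaces.

Let $E=\hat S-S$, and let $U_i$ consist of all keys and all inputs except $\xi_i$. The *upload* of client $i$ is the entropy $\ell_i=H(M_i)$, which is at most its expected length in any prefix-free code. We define

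$$
\underbrace{\rho_i=\frac{\|\mathbb E[X_i\mid V]\|_{L^2}^2}{\|X_i\|_{L^2}^2}}_{\text{exposure}},\qquad
\underbrace{\frac{\|E\|_{L^2}}{\|S\|_{L^2}}}_{\text{relative error}},\qquad
\underbrace{\epsilon_i=\frac{\|E-\mathbb E[E\mid U_i]\|_{L^2}}{\|X_i\|_{L^2}}}_{\text{client-wise error}} .
$$

The server's best estimate of $X_i$ has relative mean-square error $1-\rho_i$. The client-wise error measures how faithfully the output responds to one client: if $\xi_i$ is redrawn, the change in $\hat S$ matches the change in $X_i$ up to relative error $\epsilon_i$. For i.i.d. clients, relative error $\delta$ implies $\epsilon_i\le\delta\sqrt N$.

**Motivating Example.** Take two rank-one updates $b_1a_1^\top$ and $b_2a_2^\top$. Let $R_1,R_2$ be the rows of a secret, uniformly random $2\times2$ orthogonal matrix. Then

$$(b_1R_1+b_2R_2)(R_1^\top a_1^\top+R_2^\top a_2^\top)=b_1a_1^\top+b_2a_2^\top .$$

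A server that sees only the two summed factors obtains the exact aggregate. By symmetry, its best estimate of either update is half of that aggregate. The upload has doubled and the exposure has halved.

**Secret Rotation.** In general, split the clients into groups of size $g$. Each group independently draws a secret orthogonal matrix $Q\in\mathbb R^{gr\times gr}$. Its $j$-th member receives the $j$-th block of $r$ rows, denoted $R_j$. Since $R_jR_j^\top=I_r$ and $R_jR_k^\top=0$ for $j\ne k$,

$$\Big(\sum_j B_jR_j\Big)\Big(\sum_j R_j^\top A_j\Big)=\sum_j B_jA_j .\tag{1}$$

We consider two choices of $Q$. In the *permutation variant*, it is a uniformly random permutation of the $g$ blocks. This hides only who owns each adapter. In the *Haar variant*, it is uniform on the orthogonal group, which also mixes the adapters.

**Masked Summation.** Fix a step $h$ and an odd integer $q$, and work modulo $qh$. Each client receives a mask with independent entries. They are uniform on the grid $h\mathbb Z/qh\mathbb Z$ in the permutation variant, and uniform on the circle $\mathbb R/qh\mathbb Z$ in the Haar variant.

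> **Algorithm 1: SecRot-LoRA** (one group)
>
> 1. **Setup:** Client $j$ receives $R_j$ and a $2d\times gr$ mask $O_j$. The server receives $\sum_jO_j \bmod qh$.
> 2. **Rotate:** Client $j$ forms $Z_j=\sqrt d\begin{bmatrix}B_j\\A_j^\top\end{bmatrix}$ and computes $Z_jR_j$.
> 3. **Upload:** It rounds $Z_jR_j+O_j \bmod qh$ to the grid and sends the result $M_j$.
> 4. **Unmask:** The server computes $\hat Y=\sum_jM_j-\sum_jO_j \bmod qh$, with entries in $[-qh/2,qh/2)$.
> 5. **Aggregate:** It adds $\hat Y_{\rm top}\hat Y_{\rm bot}^\top/d$ to $\hat S$, where $\hat Y_{\rm top}$ and $\hat Y_{\rm bot}$ are the two halves of $\hat Y$.

**Complexity Analysis.** A client performs $O(gdr^2)$ operations and uploads $2gdr\log q$ bits. The server obtains the aggregate in factored form by additions alone. It may then merge or truncate the result, which cannot increase exposure.

## 4. Theoretical Analysis

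We first analyze SecRot-LoRA and then prove lower bounds for all one-round protocols. Proofs are in Appendix A.

### 4.1 Guarantees for Secret Rotation

**Assumption 4.1 (Independent Updates).** The inputs are independent, $\mathbb EX_i=0$, and $0<\|X_i\|_{L^2}<\infty$ for all $i$.

**Assumption 4.2 (Gaussian Factors, for client $i$).** The entries of $B_i\in\mathbb R^{d\times r}$ and $A_i\in\mathbb R^{r\times d}$ are independent $\mathcal N(0,1/d)$ variables.

Assumption 4.1 models the client-specific part of an update, after the predictable part has been removed. Assumption 4.2 makes that part isotropic, with $\|X_i\|_{L^2}^2=r$. Theorems 4.5 and 4.6 need it only for the client in question.

**Theorem 4.3 (Protocol Analysis).** *Let Assumptions 4.1 and 4.2 hold for all clients, let $g$ divide $N$, and let $0<\delta\le1/2$. For suitable $h$ and $q$, both variants have relative error at most $\delta$ and exposures at most $1/g$. The permutation variant also has $\epsilon_i\le\delta$, and*

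$$\ell_i\le 2gdr\Big(\log\frac1\delta+\frac12\log\log\frac2\delta+O(1)\Big).$$

*The Haar variant satisfies this upload bound with $2gdr\log g$ added. Its view of each group can be simulated exactly from the three group sums $\sum_jB_jA_j$, $\sum_jB_jB_j^\top$ and $\sum_jA_j^\top A_j$.*

*Interpretation.* At $g=1$ the leading term is the plain upload $2dr\log(1/\delta)$. Multiplying the upload by $g$ divides the exposure by $g$.

### 4.2 Low Exposure Forces Long Messages

Let $F$ be a sum of $t$ independent copies of $X_i$, and define

$$\mathcal R_t(\gamma)=\inf\big\{I(F;Y):\ \|\mathbb E[F\mid Y]\|_{L^2}^2\ge\gamma\|F\|_{L^2}^2\big\}.$$

This is the rate–distortion function of $F$ at relative mean-square distortion $1-\gamma$. In the next three theorems, $\rho\in(0,1]$ and $\epsilon\in(0,1)$, and the protocol is any one-round protocol with $\rho_i\le\rho$ and $\epsilon_i\le\epsilon$.

**Theorem 4.4 (Distribution-Free Bound).** *Let Assumption 4.1 hold, and put $\kappa=\sqrt{1-\epsilon^2}$. For every integer $1\le t\le1+\kappa^2/(4\rho)$,*

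$$\ell_i\ge\mathcal R_t(\kappa^2/16).$$

*Interpretation.* At exposure $\rho$, a protocol can exploit only the compressibility that survives adding about $1/\rho$ updates. For LoRA, such a sum has rank about $\min\{r/\rho,d\}$.

**Theorem 4.5 (Non-Asymptotic Bound).** *Let Assumption 4.1 hold, and let client $i$ satisfy Assumption 4.2 with $r\le d/6$. For an absolute constant $c>0$,*

$$\ell_i\ge c\,(1-\epsilon^2)^{5/2}\; d\,\min\Big\{\frac r\rho,\,d\Big\}\log\frac2\epsilon .$$

*Interpretation.* The factor $1/\rho$ is present at every fixed client-wise error below one. Once $\rho\le r/d$, the client must send $\Omega(d^2)$ bits, as it would for a dense update.

### 4.3 Secret Rotation Is Asymptotically Optimal

**Theorem 4.6 (Sharp Bound).** *For every $\eta\in(0,1)$ there is $a>0$, depending only on $\eta$, with the following property. If Assumption 4.1 holds, client $i$ satisfies Assumption 4.2, $r/(\rho d)\le a$ and $\epsilon\le a$, then*

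$$\ell_i\ \ge\ (2-\eta)\,\frac{dr}{\rho}\,\log\frac1\epsilon .$$

*Interpretation.* Suppose a client uploads at most $\omega\cdot2dr\log(1/\epsilon)$ bits, for a fixed $\omega\ge1$. As $r/d\to0$ and $\epsilon\to0$, its exposure is at least $1/\omega-o(1)$, however many other clients take part. At $\omega=1$, the server can reconstruct its update.

The next corollary states the law in terms of ordinary relative error. Let $\ell^*$ be the infimum of $\max_i\ell_i$ over one-round protocols with relative error at most $\delta$ and all exposures at most $1/g$.

**Corollary 4.7 (Optimal Upload).** *Let Assumptions 4.1 and 4.2 hold for all $N\ge2$ clients, let $g$ divide $N$, and put $\Lambda=g\max\{1,Nr/d\}$. Along any sequence with $gr/d\to0$, $\delta\to0$ and $\log\Lambda=o(\log(1/\delta))$,*

$$\ell^*=(2+o(1))\,g\,dr\log\frac1\delta ,$$

*and both variants of SecRot-LoRA attain this value.*

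Since $\Lambda\le N$ when $gr\le d$, the condition on $N$ in the abstract is sufficient. When $Nr=O(d)$, it is enough that $\log g=o(\log(1/\delta))$.

**Corollary 4.8 (Several Layers).** *Suppose the input of client $i$ consists of independent Gaussian adapters for several layers, encoded jointly. Measure exposure and client-wise error layer by layer, and suppose each layer meets the hypotheses of Theorem 4.5 or 4.6. Then $\ell_i$ is at least the sum of the corresponding bounds.*

### 4.4 Scope

**Remark 4.9 (Warm Starts).** Suppose the trained factors are $B_{\rm ref}+sB_i$ and $A_{\rm ref}+sA_i$, with a fixed public reference and Gaussian drifts $B_i,A_i$. Choose $P,P'\in\mathbb R^{d\times(d-r)}$ with orthonormal columns such that $P^\top B_{\rm ref}=0$ and $A_{\rm ref}P'=0$. The corresponding block of the update is $s^2(P^\top B_i)(A_iP')$. The other drift coordinates are independent of $P^\top B_i$ and $A_iP'$, so they can be counted as part of the key. The lower bounds therefore apply in dimension $d-r$, with exposure and error measured on this block. Naive averaging has squared relative error $1-1/N$ there.

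**Remark 4.10 (A Second Round).** The restriction to one round is necessary. Suppose $N$ divides $2dr$. Let the clients share a secret uniform permutation $\pi$ and pairwise one-time pads, and give the server the clients' masks listed in the order $\pi$. Each client rounds and masks its factors, cuts them into $N$ slices, and sends slice $k$ to client $k$ through the server under a pad. Client $k$ then uploads its $N$ slices in the order $\pi$. Clients receive only uniform symbols, and the server learns the rounded adapters in random order. If no client colludes with the server, exposure is at most $1/N$ at twice the plain upload.

## 5. Conclusion

For one-round aggregation of Gaussian LoRA updates at high precision, with $gr=o(d)$, reducing exposure to $1/g$ multiplies the optimal upload by $g$. Rotating the factors and summing them attains this rate, and no other client-side transformation improves its leading constant.

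The results are theoretical and concern the uplink against a computationally unbounded server. They do not constrain schemes whose security is only computational. We have not optimized the constants, and the proof of Theorem 4.6 requires very small $a$. The sharp constant for $gr$ comparable to $d$ remains open, as does the need for the condition on $\Lambda$.

## Impact Statement

These results help assess privacy claims for communication-efficient fine-tuning. Low exposure is a minimal requirement, which makes it suitable for lower bounds. It should not be treated as a substitute for differential privacy.

## References

- Bai, J., et al. Federated fine-tuning of large language models under heterogeneous tasks and client resources. NeurIPS, 2024.
- Ball, M., and Randolph, T. A note on the complexity of private simultaneous messages with many parties. ITC, 2022.
- Bonawitz, K., et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.
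- Chai, D., et al. Practical lossless federated singular vector decomposition over billion-scale data. KDD, 2022.
- Chaum, D. The dining cryptographers problem. *J. Cryptology*, 1988.
- Chen, W.-N., Özgür, A., Cormode, G., and Bharadwaj, A. The communication cost of security and privacy in federated frequency estimation. arXiv:2211.10041, 2022.
- Cohen, A., D'Oliveira, R. G. L., and Sprintson, A. Low-rank masking for single-server matrix multiplication. arXiv:2609.18876, 2026.
- Data, D., Prabhakaran, V. M., and Prabhakaran, M. M. Communication and randomness lower bounds for secure computation. *IEEE Trans. Inf. Theory*, 2016.
- Erez, U., and Zamir, R. Achieving ½ log(1+SNR) on the AWGN channel with lattice encoding and decoding. *IEEE Trans. Inf. Theory*, 2004.
- Feige, U., Kilian, J., and Naor, M. A minimal model for secure computation. STOC, 1994.
- Hu, E. J., et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
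- Kairouz, P., et al. Advances and open problems in federated learning. *Found. Trends Mach. Learn.*, 2021.
- Kilian, J. Founding cryptography on oblivious transfer. STOC, 1988.
- Lyons, T. J., and Zheng, W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
- Marsaglia, G., and Styan, G. P. H. Equalities and inequalities for ranks of matrices. *Linear Multilinear Algebra*, 1974.
- Naor, A., Peres, Y., Schramm, O., and Sheffield, S. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.
- Petrov, I., et al. DAGER: Exact gradient inversion for large language models. NeurIPS, 2024.
- Singhal, R., Ponkshe, K., and Vepakomma, P. FedEx-LoRA: Exact aggregation for federated and efficient fine-tuning of foundation models. Preprint, 2024.
- Sun, Y., et al. Improving LoRA in privacy-preserving federated learning. ICLR, 2024.
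- Wang, S., et al. On the observability of heterogeneous federated LoRA under secure aggregation via tangent-space error feedback. arXiv:2612.17976, 2026.
- Wang, Z., et al. FLoRA: Federated fine-tuning large language models with heterogeneous low-rank adaptations. NeurIPS, 2024.
- Xia, Y., Jahani-Nezhad, T., Bakshi, M., and Bitar, R. SeFoRA: Sketch-aggregated federated low-rank adaptation with heterogeneous client ranks. arXiv:2608.10144, 2026.
- Zhang, H., Kim, D., Cha, S., and Vikalo, H. FedRot-LoRA: Mitigating rotational misalignment in federated LoRA. arXiv:2602.23638, 2026.
- Zhang, J., et al. Towards building the federated GPT: Federated instruction tuning. ICASSP, 2024.
- Zhao, Y., and Sun, H. Information theoretic secure aggregation with user dropouts. arXiv:2101.07750, 2021.

## Appendix A. Proofs

From Section A.2 on, information is measured in nats. We write $s_1(Y)\ge s_2(Y)\ge\cdots$ for singular values and $\ln^+=\max\{\ln,0\}$. We use three standard facts.

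- **Eckart–Young:** if $\operatorname{rank}Y'\le k$, then $\sum_{j>k}s_j(Y)^2\le\|Y-Y'\|_F^2$.
- **Mirsky:** $\sum_j(s_j(Y)-s_j(Y'))^2\le\|Y-Y'\|_F^2$.
- **Donsker–Varadhan:** $I(Y;Y')\ge\mathbb E\,\phi(Y,Y')-\ln\mathbb E_\otimes e^{\phi}$, where $\mathbb E_\otimes$ uses the product of the marginals. This holds whenever $\mathbb E_\otimes e^\phi<\infty$ and the negative part of $\phi(Y,Y')$ is integrable.

### A.1 Proof of Theorem 4.3

Take $h=\delta/3$ in the permutation variant and $h=\delta/(3g)$ in the Haar variant. Put $y_0=\sqrt{8\ln(19/\delta)}$, and let $q$ be the least odd integer with $qh/2>y_0+1$. Then $q=O(\sqrt{\log(2/\delta)}/h)$, which gives the upload bounds.

**1. The view.** Fix a group and let $Z=[Z_1,\dots,Z_g]$. Write $M_j=Z_jR_j+O_j+e_j$ modulo $qh$, where $e_j$ is the rounding error. Given the inputs and $Q$, the messages are independent, uniform on the grid, and independent of the $e_j$. The group's view is in bijection with $(\hat Y,M_1,\dots,M_g)$. It therefore amounts to independent noise together with

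$$\hat Y=ZQ+\sum_je_j \pmod{qh}.$$

In the permutation variant, the matrices $Z_jR_j$ have disjoint supports, so $\hat Y$ is $ZQ$ rounded entrywise and reduced modulo $qh$. In the Haar variant, the entries of the $e_j$ are i.i.d. uniform on $[-h/2,h/2]$ and independent of $(Z,Q)$. In both cases, $\hat Y$ is obtained from $ZQ$ by applying one fixed channel independently to each entry.

**2. Exposure.** The law of $ZQ$ given $Z$ is unchanged when the clients are permuted, and the inputs are i.i.d. Hence $\mathbb E[X_j\mid V]$ is the same for all members of the group, and equals $\frac1g\mathbb E[X_1+\dots+X_g\mid V]$. Its second moment is at most $gr/g^2$, so $\rho_j\le1/g$. For Haar $Q$, the law of $ZQ$ depends on $Z$ only through $ZZ^\top$. This proves the simulation claim.

**3. Accuracy.** The entries $y$ of $ZQ$ are i.i.d. standard Gaussians. The pairs $(y,\hat y)$ of true and decoded entries are i.i.d. and symmetric under a joint sign change. The total rounding error in an entry is at most $\delta/6$.

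If $|y|\le y_0$, there is no wrap-around. Otherwise $|\hat y-y|\le2|y|+\delta/6$. By Cauchy–Schwarz and the Gaussian tail bound,

$$\|\hat y-y\|_{L^2}\le\delta/6+2\big(6e^{-y_0^2/2}\big)^{1/4}\le\delta/3 .$$

For two distinct entries, $\hat y\hat y'-yy'$ is therefore centered, with $L^2$ norm at most $2\delta/3+\delta^2/9\le\delta$. By (1), each entry of $E$ is $1/d$ times a sum of $Nr$ independent terms of this form. Thus $\|E\|_{L^2}^2\le Nr\delta^2=\delta^2\|S\|_{L^2}^2$. In the permutation variant, only the $r$ terms in client $i$'s block depend on $\xi_i$, so $\epsilon_i\le\delta$. ∎

### A.2 The Resampling Chain and Proof of Theorem 4.4

Fix client $i$, and write $\xi,X,U$ for $\xi_i,X_i,U_i$. Put $\sigma=\|X\|_{L^2}$ and $\hat x(V)=\mathbb E[X\mid V]$. The variables $U$ and $\xi$ are independent, and $V=\Phi(U,\xi)$ for a fixed map $\Phi$.

Let $\Psi=\hat S-\mathbb E[\hat S\mid U]$. Since $S-X$ is a function of $U$ and $\mathbb EX=0$,

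$$\Psi-X=E-\mathbb E[E\mid U],\qquad\text{so}\qquad\|\Psi-X\|_{L^2}=\epsilon_i\sigma.\tag{2}$$

Draw $V_0$ from the law of $V$. For $s=1,2,\dots$:

1. Draw $(U_s,\xi_s^-)$ from the conditional law of $(U,\xi)$ given $V=V_{s-1}$.
2. Draw a fresh copy $\xi_s^+$ of $\xi$, and set $V_s=\Phi(U_s,\xi_s^+)$.

For a function $\phi$ of $(U,\xi)$, write $\phi_s^\pm=\phi(U_s,\xi_s^\pm)$. For a horizon $t$, define

$$F=\sum_{s\le t}X_s^+,\qquad G=\sum_{s\le t}X_s^-,\qquad D=F-G,\qquad \hat D=\hat S(V_t)-\hat S(V_0).$$

Thus $F$ collects the inserted updates and $G$ the removed ones. Finally, let

$$p_k=1-\sigma^{-2}\sum_{j=0}^{k-1}\mathbb E\langle\hat x(V_0),\hat x(V_j)\rangle,\qquad p_0=1.$$

**Lemma A.1 (Resampling Chain).**

*(a) Reversing time on $\{0,\dots,t\}$ and exchanging $+$ with $-$ preserves the law of the chain. The inputs $\xi^+_{1:t}$ are i.i.d. and independent of $V_0$. The inputs $\xi^-_{1:t}$ are i.i.d. and independent of $V_t$.*

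*(b) $I(\xi^+_{1:t};V_0,V_t)\le\ell_i$.*

*(c) If $\phi$ is square-integrable and $\mathbb E[\phi\mid U]=0$, then each of the sequences $(\phi_s^+)$ and $(\phi_s^-)$ is orthogonal in $L^2$. Moreover,*

$$\hat D=\sum_{s\le t}(\Psi_s^+-\Psi_s^-),\qquad\|\hat D-D\|_{L^2}\le2\epsilon_i\sigma\sqrt t .$$

*(d) If a square-integrable $Y$ is determined by $V_s$ and later draws, then $\mathbb E\langle X_s^+,Y\rangle=\mathbb E\langle\hat x(V_s),Y\rangle$.*

*(e) We have $p_k\ge1-k\rho_i$, and*

$$\|D\|_{L^2}^2=2\sigma^2\sum_{k=0}^{t-1}p_k,\qquad \rho_i\,\|\mathbb E[F\mid V_t]\|_{L^2}^2\ge\sigma^2(1-p_t)^2 .$$

*Proof.* (a) By induction, each $V_s$ has the law of $V$. Consequently $U_s,\xi_s^-,\xi_s^+$ are independent with the laws of $U,\xi,\xi$, and $V_{s-1}=\Phi(U_s,\xi_s^-)$ almost surely. The law of one step is thus invariant under exchanging $(V_{s-1},\xi_s^-)$ with $(V_s,\xi_s^+)$.

The sequence $V_0,(U_1,\xi_1^-,\xi_1^+),V_1,\dots$ is Markov. Its reversal is also Markov, and the law of a Markov sequence is determined by the laws of consecutive pairs. This proves reversibility. The claim about $\xi^+$ holds by construction, and reversal gives the claim about $\xi^-$.

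(b) Every coordinate of $V$ other than $M_i$ is a function of $U$. So $V_t$ and $V_0$ differ only in client $i$'s message. By (a), the information equals $I(\xi^+_{1:t};V_t\mid V_0)\le H(M_i)$.

(c) The $\phi_s^+$ are martingale differences, because $\xi_s^+$ is independent of all earlier draws. Reversal handles the $\phi_s^-$. In each step, $\hat S(V_s)-\hat S(V_{s-1})=\Psi_s^+-\Psi_s^-$, since both views share $U_s$. Now apply orthogonality to $\phi=\Psi-X$ and use (2).

(d) Given $V_s$, the matrix $X_s^+$ is independent of later draws and has mean $\hat x(V_s)$.

(e) Let $c_j=\mathbb E\langle\hat x(V_0),\hat x(V_j)\rangle$. Cauchy–Schwarz gives $c_j\le\rho_i\sigma^2$, which is the first claim.

For $u\le s$, freshness gives $\mathbb E\langle X_s^+,X_u^-\rangle=0$. For $u>s$, the matrix $X_u^-$ has conditional mean $\hat x(V_{u-1})$ given the chain up to $V_{u-1}$. With (d) and stationarity, this gives $\mathbb E\langle X_s^+,X_u^-\rangle=c_{u-s-1}$. Hence

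$$\mathbb E\langle F,G\rangle=\sigma^2\sum_{k<t}(1-p_k).$$

Since $\|F\|_{L^2}^2=\|G\|_{L^2}^2=t\sigma^2$, the formula for $D$ follows.

Finally, (d) gives $\mathbb E\langle F,\hat x(V_t)\rangle=\sum_{j<t}c_j=\sigma^2(1-p_t)$. Replace $F$ by $\mathbb E[F\mid V_t]$ and apply Cauchy–Schwarz. ∎

**Proof of Theorem 4.4.** Let $\psi=\|\Psi\|_{L^2}$, which is positive by (2). Expanding (2) gives

$$2\,\mathbb E\langle X,\Psi\rangle\ge\psi^2+\kappa^2\sigma^2\ge2\kappa\sigma\psi .$$

The matrix $X_s^+$ is orthogonal in $L^2$ to $\Psi_u^+$ for $u\ne s$, and to $\Psi_u^-$ for $u\le s$. By Lemma A.1(c,d),

$$\mathbb E\Big\langle X_s^+,\sum_{s<u\le t}\Psi_u^-\Big\rangle\le\sigma\sqrt\rho\cdot\psi\sqrt{t-1}\le\frac{\kappa\sigma\psi}2 .$$

Therefore $\mathbb E\langle F,\hat D\rangle\ge t\kappa\sigma\psi/2$, while $\|\hat D\|_{L^2}\le2\psi\sqrt t$. It follows that

$$\|\mathbb E[F\mid\hat D]\|_{L^2}\ge\frac{\mathbb E\langle F,\hat D\rangle}{\|\hat D\|_{L^2}}\ge\frac\kappa4\|F\|_{L^2}.$$

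Lemma A.1(b) gives $I(F;\hat D)\le\ell_i$. ∎

### A.3 Lemmas for Gaussian Factors

Now let Assumption 4.2 hold for client $i$, so that $\sigma^2=r$. Put $n=tr$ and $\alpha=n/d$, and assume throughout this subsection that $\alpha\le1/6$.

Stacking the inserted factors gives $F=\mathbf B\mathbf A$, where $\mathbf B\in\mathbb R^{d\times n}$ and $\mathbf A\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1/d)$ entries. The matrix $G$ has the same law, and $\operatorname{rank}D\le2n$.

**Lemma A.2 (Moments).** *We have $\mathbb EF^\top F=\mathbb EFF^\top=\alpha I_d$, and*

$$\mathbb E\sum_js_j(F)^4\le(1+5\alpha)n\le2n,\qquad\mathbb E\sum_{j\le n}\big(s_j(F)^2-1\big)^2\le5\alpha n .$$

*The bound $2n$ also holds for any conditional expectation of $F$.*

*Proof.* The first identities are immediate. Let $W_1=\mathbf B^\top\mathbf B$ and $W_2=\mathbf A\mathbf A^\top$, which are i.i.d. For fixed symmetric $C$, Gaussian fourth moments give

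$$\mathbb E\,W_2CW_2=(1+1/d)\,C+(\operatorname{tr}C/d)\,I.$$

Also $\mathbb E(\operatorname{tr}W_1)^2=n^2+2n/d$. Hence

$$\mathbb E\sum_js_j(F)^4=\mathbb E\operatorname{tr}(W_1W_2W_1W_2)=n\Big(1+\frac{2n+2}d+\frac{n+3}{d^2}\Big)\le(1+5\alpha)n .$$

The second bound follows because $\mathbb E\sum_js_j(F)^2=n$. The last claim is Jensen's inequality for the Schatten 4-norm. ∎

**Lemma A.3 (Coarse Descriptions).** *For $0<\gamma\le1$, we have $\mathcal R_t(\gamma)\ge\frac12\gamma^{3/2}nd$.*

*Proof.* Suppose $\bar F=\mathbb E[F\mid Y]$ satisfies $\|\bar F\|_{L^2}^2\ge\gamma n$. Let $\Theta$ have the singular vectors of $\bar F$ and singular values $m_j=\min\{\sqrt\gamma\,s_j(\bar F),1\}$. Then $\|\Theta\|_F^2\le\langle\Theta,\bar F\rangle$. Since $x\min\{x,1\}\ge x^2-x^4/6$ for $x\ge0$, Lemma A.2 gives

$$\mathbb E\langle\Theta,F\rangle=\mathbb E\langle\Theta,\bar F\rangle\ge\gamma^{-1/2}\Big(\gamma^2n-\frac{\gamma^2\cdot2n}6\Big)=\frac23\gamma^{3/2}n .$$

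For independent standard Gaussians $z,z'$ and $|x|<1$, we have $\mathbb Ee^{xzz'}=(1-x^2)^{-1/2}$. So for a fixed value of $\Theta$,

$$\ln\mathbb E\,e^{0.9d\langle\Theta,F\rangle}=-\frac n2\sum_j\ln(1-0.81m_j^2)\le0.9\,n\|\Theta\|_F^2\le0.15\,d\|\Theta\|_F^2 .$$

Apply Donsker–Varadhan with $\phi=0.9d\langle\Theta,F\rangle-0.15d\|\Theta\|_F^2$. It yields $I(F;Y)\ge0.75\,d\,\mathbb E\langle\Theta,F\rangle\ge\frac12\gamma^{3/2}nd$. ∎

The next lemma charges about $d\ln(1/\epsilon)$ nats for each significant singular value of $D$. The reason is that $F-\hat D$ is close to the rank-$n$ matrix $G$. If $\hat D$ were independent of $F$, their ranks would add.

**Lemma A.4 (Fine Descriptions).** *If $\epsilon_i\le\epsilon$ and $0<\epsilon\le1$, then*

$$I(\mathbf B,\mathbf A;\hat D)\ge(d-3n)\,\mathbb E\sum_j\ln^+\frac{s_j(D)}\epsilon-46nd .$$

*Proof.* **1. Regularization.** Let the columns of $P,P'\in\mathbb R^{d\times2n}$ be the leading left and right singular vectors of $\hat D$, chosen measurably. Put

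$$\tilde s_j=s_j(\hat D)+\epsilon\quad(j\le2n),\qquad\tilde D=P\operatorname{diag}(\tilde s_j)P'^\top,\qquad\Xi=\tilde D-D.$$

Eckart–Young gives $\|\Xi\|_F\le2\|\hat D-D\|_F+\epsilon\sqrt{2n}$. Let $\tilde G=F-\tilde D=G-\Xi$. By Lemma A.1(c), $\|\Xi\|_{L^2}\le(4+\sqrt2)\epsilon\sqrt n$, so

$$\mathbb E\|\Xi\|_F^2\le30\epsilon^2n,\qquad\mathbb E\|\tilde G\|_F^2\le42n .\tag{3}$$

**2. A volume that must be small.** Write $\operatorname{vol}(C)=\det(C^\top C)^{1/2}$, and set

$$v=\operatorname{vol}[\mathbf B,P]\cdot\operatorname{vol}[\mathbf A^\top,P'].$$

We have $\tilde G=[\mathbf B,P]\operatorname{diag}(I_n,-\tilde s_1,\dots,-\tilde s_{2n})[\mathbf A^\top,P']^\top$. Taking QR factorizations of the outer matrices shows that

$$\prod_{j\le3n}s_j(\tilde G)=v\prod_{j\le2n}\tilde s_j .$$

Since $G$ has rank at most $n$, we have $\sum_{j>n}s_j(\tilde G)^2\le\|\Xi\|_F^2$. Using $\ln x\le x^2/2$,

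$$
\begin{aligned}
\ln\frac1v&=\sum_{j\le2n}\ln\frac{\tilde s_j}\epsilon-\sum_{j\le n}\ln s_j(\tilde G)-\sum_{n<j\le3n}\ln\frac{s_j(\tilde G)}\epsilon\\
&\ge\sum_{j\le2n}\ln^+\frac{\tilde s_j}\epsilon-\frac{\|\tilde G\|_F^2}2-\frac{\|\Xi\|_F^2}{2\epsilon^2}.
\end{aligned}
$$

The map $x\mapsto\ln^+(x/\epsilon)$ is $1/\epsilon$-Lipschitz. By Mirsky's inequality, replacing each $\tilde s_j$ by $s_j(D)$ changes the sum by at most $\sqrt{2n}\|\Xi\|_F/\epsilon$, whose mean is at most $8n$. With (3),

$$\mathbb E\ln\frac1v\ge\mathbb E\sum_j\ln^+\frac{s_j(D)}\epsilon-44n .\tag{4}$$

**3. The same volume under independence.** Put $\theta=d-3n\ge3$, and fix $P$. Gram–Schmidt shows that $\operatorname{vol}[\mathbf B,P]^2$ is a product of $n$ independent variables $\chi_k^2/d$, with $k=\theta+1,\dots,\theta+n$. Each satisfies

$$\mathbb E(\chi_k^2/d)^{-\theta/2}\le\mathbb E(\chi^2_{\theta+1}/d)^{-\theta/2}=\frac{\sqrt\pi\,(d/2)^{\theta/2}}{\Gamma((\theta+1)/2)}\le\sqrt{\frac{\pi d}2}\,e^{d/2}\le e^d .$$

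Here we used $\Gamma(y+1)\ge x^ye^{-x}$ with $x=d/2$ and $y=(\theta-1)/2$. The same argument applies to $\mathbf A$. Thus $\mathbb E_\otimes v^{-\theta}\le e^{2nd}$. Donsker–Varadhan with $\phi=\theta\ln(1/v)$, together with (4), proves the lemma. ∎

It remains to count significant singular values. Let $\nu_\beta$ be the number of singular values of $D$ that exceed $\beta$. For $\epsilon_i\le\epsilon$ and $0<\epsilon\le\beta\le1$, Lemmas A.1(b) and A.4 give

$$\ell_i\ge I(\xi^+_{1:t};V_0,V_t)\ge(d-3n)\,\mathbb E\nu_\beta\,\ln\frac\beta\epsilon-46nd .\tag{5}$$

**Lemma A.5 (Numerical Rank).**

*(a) If $\|D\|_{L^2}^2\ge2wn$ and $0<\beta^2\le w/2$, then $\mathbb E\nu_\beta\ge w^2n/32$.*

*(b) Suppose $\mu=\|\mathbb E[F\mid V_t]\|_{L^2}^2$ is positive, and put $\lambda=n/\mu$. Then*

$$\sqrt{\mathbb E\nu_\beta}\ \ge\ \sqrt{2\mu}\;\frac{1-\beta\sqrt{2\lambda}}{\big(1+\alpha+\lambda\sqrt{10\alpha}\big)^{1/2}+\sqrt{2\alpha}} .$$

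*Proof.* (a) Singular values at most $\beta$ contribute at most $2n\beta^2\le wn$ to $\|D\|_F^2$. Lemma A.2 and the triangle inequality give $\mathbb E\sum_js_j(D)^4\le32n$. By Cauchy–Schwarz, $wn\le(32n\,\mathbb E\nu_\beta)^{1/2}$.

(b) Let $\bar F=\mathbb E[F\mid V_t]$ and $\bar G=\mathbb E[G\mid V_0]$. By Lemma A.1(a), both have second moment $\mu$. The same lemma shows that $\bar F$ is independent of $G$ and that $\bar G$ is independent of $F$. Hence

$$\mathbb E\langle D,\bar F-\bar G\rangle=2\mu.$$

Let $\Pi$ project onto the left singular vectors of $D$ with singular value above $\beta$. Then $\|\Pi\|_F^2=\nu_\beta$ and $\|D-\Pi D\|_F\le\beta\sqrt{2n}$. We test $\Pi$ against

$$\Omega=D\bar F^\top-\bar GD^\top=(F\bar F^\top+\bar GG^\top)-G\bar F^\top-\bar GF^\top .$$

Since $\Pi$ is symmetric and $\|\bar F-\bar G\|_{L^2}\le2\sqrt\mu$,

$$\mathbb E\langle\Pi,\Omega\rangle=\mathbb E\langle\Pi D,\bar F-\bar G\rangle\ge2\mu\big(1-\beta\sqrt{2\lambda}\big).\tag{6}$$

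We now bound $\Omega$. By independence and Lemma A.2, each of $G\bar F^\top$, $\bar GF^\top$, $G^\top\bar F$ and $F^\top\bar G$ has second moment $\alpha\mu$. In particular,

$$\mathbb E\langle F\bar F^\top,\bar GG^\top\rangle=\mathbb E\operatorname{tr}\big((F^\top\bar G)(G^\top\bar F)\big)\le\alpha\mu .$$

Let $C$ be the positive part of $F^\top F-I$, so that $F^\top F\preceq I+C$. Lemma A.2 gives

$$\mathbb E\|F\bar F^\top\|_F^2\le\mu+\mathbb E\langle C,\bar F^\top\bar F\rangle\le\mu+\sqrt{5\alpha n\cdot2n}=\mu\big(1+\lambda\sqrt{10\alpha}\big).$$

By reversal, the same bound holds for $\bar GG^\top$. Therefore

$$\|\Omega\|_{L^2}\le\sqrt{2\mu}\,\Big[\big(1+\alpha+\lambda\sqrt{10\alpha}\big)^{1/2}+\sqrt{2\alpha}\Big].$$

Combine this with (6) and $\mathbb E\langle\Pi,\Omega\rangle\le\sqrt{\mathbb E\nu_\beta}\,\|\Omega\|_{L^2}$. ∎

### A.4 Proofs of Theorems 4.5 and 4.6

**Proof of Theorem 4.5.** Put $m=\min\{r/\rho,d\}$ and $t_0=\lfloor d/(6r)\rfloor$. Then $t_0\ge1$ and $t_0r\ge d/12$.

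First take $t=\min\{\lceil\kappa^2/(4\rho)\rceil,t_0\}$, so that $n\ge\kappa^2m/12$. Theorem 4.4 and Lemma A.3 give

$$\ell_i\ge\tfrac12(\kappa/4)^3nd\ge\kappa^5dm/1536 .\tag{7}$$

Next suppose $\epsilon\le1/2$, and take $t=\min\{\lceil1/\rho\rceil,t_0\}$, so that $n\ge m/12$. Since $(t-1)\rho\le1$, Lemma A.1(e) gives $\|D\|_{L^2}^2\ge n$. Apply Lemma A.5(a) with $w=\beta=1/2$, and then (5):

$$\ell_i\ge nd\Big(\frac1{256}\ln\frac1{2\epsilon}-46\Big).$$

For $\epsilon$ below an absolute constant, the right side is at least $nd\ln(2/\epsilon)/512$. For larger $\epsilon$, the factor $\ln(2/\epsilon)$ is bounded and (7) suffices. ∎

**Proof of Theorem 4.6.** Choose $w\in(0,1/2]$ with $2(1-w)^5\ge2-\eta$. Put $L=64/w^2$ and $T=\lceil L/\rho\rceil$. Every horizon $t\le T$ satisfies

$$n\le(L+1)\,r/\rho,\qquad\alpha\le(L+1)\,a .$$

We choose $\beta$, and then $a$, sufficiently small in terms of $w$. In particular, we require $\beta^2\le w/2$, $a\le\beta$ and $(L+1)a\le w/3$. The last condition gives $\alpha\le1/6$ and $d-3n\ge(1-w)d$.

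*Case 1: $p_k>w$ for all $k\le T$.* Take $t=T$. Lemma A.1(e) gives $\|D\|_{L^2}^2\ge2wn$. By Lemma A.5(a),

$$\mathbb E\nu_\beta\ge w^2n/32\ge2r/\rho.$$

*Case 2: $p_t\le w$ for some $1\le t\le T$.* Take this $t$. Lemma A.1(e) gives $\mu\ge(1-w)^2r/\rho$, so $\lambda\le4(L+1)$. For $\beta$ and $a$ small enough in terms of $w$, the fraction in Lemma A.5(b) is at least $\sqrt{1-w}$. Hence

$$\mathbb E\nu_\beta\ge2(1-w)^3r/\rho .$$

In both cases, (5) yields

$$\ell_i\ge\frac{dr}\rho\Big[2(1-w)^4\ln\frac\beta\epsilon-46(L+1)\Big].$$

The constants $\beta$ and $L$ depend only on $w$. After decreasing $a$ once more, the bracket is at least $2(1-w)^5\ln(1/\epsilon)$ for all $\epsilon\le a$. ∎

### A.5 Proofs of Corollaries 4.7 and 4.8

**Proof of Corollary 4.7.** The upper bound is Theorem 4.3, since $\log g\le\log\Lambda=o(\log(1/\delta))$.

For the lower bound, we merge several clients into one. Fix $\eta\in(0,1)$ and let $a$ be given by Theorem 4.6. Put $\zeta=\min\{\eta,a/2\}$ and $k=\lceil\zeta N/\Lambda\rceil\le N$.

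Let $\hat x_i=\mathbb E[X_i\mid V]$. Then $\|\hat x_i\|_{L^2}^2\le r/g$ and $\|\sum_i\hat x_i\|_{L^2}^2\le\|S\|_{L^2}^2=Nr$. Averaging over all sets of $k$ clients shows that some such set $J$ satisfies

$$\Big\|\sum_{i\in J}\hat x_i\Big\|_{L^2}^2\le\frac{kr}g+\frac{k(k-1)}{N(N-1)}\,Nr\le kr\,\frac{1+2\zeta}g .$$

The last step uses $k-1\le\zeta N/g$ and $N\ge2$.

Regard $J$ as a single client whose key and message are the corresponding tuples. It has Gaussian factors of rank $kr$ and upload at most $k\max_i\ell_i$. Its exposure is at most $\rho=\min\{1,(1+2\zeta)/g\}$. Its client-wise error is at most $\delta\sqrt{N/k}$, and hence at most $\epsilon=\delta\sqrt{\Lambda/\zeta}$.

Along the sequence, $\log(1/\epsilon)=(1-o(1))\log(1/\delta)$, and eventually

$$\frac{kr}{\rho d}\le\frac{kgr}d\le\zeta+\frac{gr}d\le a .$$

Applying Theorem 4.6 and dividing by $k$ gives, in bits,

$$\max_i\ell_i\ge(1-o(1))\,\frac{2-\eta}{1+2\eta}\,g\,dr\log\frac1\delta .$$

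Since $\eta$ was arbitrary, the result follows. ∎

**Proof of Corollary 4.8.** Run the chain that resamples the client's entire input, and let $\xi^+_{l,s}$ be the layer-$l$ part of $\xi_s^+$. Apply the preceding proofs with $X$ equal to the layer-$l$ update. For some horizon $t_l$, they show that the claimed bound for that layer is at most

$$I_l=I(\xi^+_{l,1:t_l};V_{t_l}\mid V_0).$$

It suffices to prove $\sum_lI_l\le\ell_i$.

Put $T=\max_lt_l$, and let $\mathcal F_s$ be the whole history through $V_s$. By stationarity, we may shift each layer's window so that it ends at $T$. Each $\xi^+_{l,s}$ is independent of $\mathcal F_{s-1}$. Therefore, in the chain-rule expansion of $I_l$, enlarging the conditioning to $\mathcal F_{s-1}$ can only increase each term:

$$I_l\le\sum_{s\le T}I(\xi^+_{l,s};V_T\mid\mathcal F_{s-1}).$$

Because the layers are independent, summing over $l$ gives

$$\sum_lI_l\le\sum_{s\le T}I(\xi_s^+;V_T\mid\mathcal F_{s-1})\le\sum_{s\le T}I(\mathcal F_s;V_T\mid\mathcal F_{s-1})=I(\mathcal F_T;V_T\mid V_0)\le\ell_i .$$

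The last inequality holds because $V_T$ and $V_0$ differ only in client $i$'s message. ∎
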